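# NORMAL MULTIPLIERS AND CRITICAL HORIZONS FOR LINEAR PROBLEMS WITH NONREGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In finite dimensions, linear constraints need no constraint qualification. We ask how much of this survives for the mixed constraints $Dx+Eu\le0$ on the system $\dot x=Ax+Bu$, with constant matrices and arbitrary $E$. We first solve the constraints that are equalities along every admissible process. Suppose the initial state is fixed, the final state is free, and some admissible process has a constant active set. Then every weak minimizer has a normal multiplier, whatever the horizon, although its measures may have infinite mass near $t=0$. With both ends fixed, the same holds outside at most $m$ horizons, where $m$ is the number of constraints. With both ends free, no hypothesis on the constraints is needed and the measures are finite, outside at most $\min\{m,n/2\}$ critical horizons, where $n$ is the state dimension. At a critical horizon the rule can fail.

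**Keywords:** Optimal control, nonregular mixed constraints, normality, degeneracy, Slater condition.

## 1. INTRODUCTION

We study the problem

$$
(L)\quad\begin{cases}
\text{Minimize } J=l(x(0),x(T))+\displaystyle\int_0^T g(t,x(t),u(t))\,dt\\
\text{subject to}\\
\qquad \dot x(t)=Ax(t)+Bu(t)\quad\text{a.e.}\\
\qquad 0\ge Dx(t)+Eu(t)\quad\text{a.e.}\\
\qquad (x(0),x(T))\in C.
\end{cases}
$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$, the four matrices are constant, and $D$, $E$ have $m$ rows. Nothing is assumed about $E$, so pure state constraints of any order are included. Constant right-hand sides are obtained by adding a constant state.

De Pinho, Ferreira and Fontes consider (L) with $g=0$, and allow $A$ and $B$ to depend on $t$. They assume that $E$ is rank deficient and that all constraints are active along the minimizer. They obtain necessary conditions with measures and a cost multiplier $\lambda\ge0$, and leave nondegeneracy open. This matters: if $x(0)$ is fixed, their conditions are satisfied by $\lambda=0$ and a Dirac mass at $t=0$, whatever the cost.

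The later conditions for nonlinear nonregular problems also allow $\lambda=0$ (Becerril and de Pinho, 2021; Dmitruk and Osmolovskii, 2022). To obtain $\lambda=1$, a qualification is usually imposed. This may be

- a Slater condition (Rockafellar, 1972; Shindin and Weiss, 2014; Becerril and Hermosilla, 2022),
- an algebraic condition on the matrices (Grinold, 1970), or
- an inward pointing condition (Rampazzo and Vinter, 1999; Fontes and Frankowska, 2015).

The closest recent work is that of Becerril and Cortez (2026), who give sufficient conditions for nondegeneracy and normality with one nonregular, possibly nonlinear, constraint.

A finite-dimensional problem with linear constraints always has multipliers with $\lambda=1$. *Does (L) need a qualification at all?*

There is one evident obstruction. Minimize $\dot y(T)$ subject to $\ddot y=u$, $y\le0$, $-y\le0$ and $y(0)=\dot y(0)=0$. A multiplier would have to be the derivative of a Dirac mass. The two constraints form an equality in disguise, and such equalities can be removed by linear algebra.

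The serious obstruction is a constraint that all admissible processes must make active at some times but not at others. We show that time invariance largely excludes it. After the disguised equalities are removed, a Slater condition holds away from the fixed ends in the following situations.

1. The initial state is fixed, the final state is free, and some admissible process has a constant active set (hypothesis H2 below). The horizon is arbitrary.
2. Both ends are fixed, H2 holds, and $T$ avoids at most $m$ values.
3. Both ends are free, and $T$ avoids at most $\min\{m,n/2\}$ values.

Normal multipliers follow in each case. The first case includes the all-active minimizers of de Pinho, Ferreira and Fontes when the matrices are constant, $x(0)$ is fixed and $x(T)$ is free. There the rule is also sufficient for convex costs.

Several of our tools are borrowed. Removing implicit equalities is facial reduction in the sense of Borwein and Wolkowicz (1981). Linear programming over the field of rational functions is due to Jeroslow (1973), and Heemels *et al.* (1999) use it to find the initial mode of a complementarity system. The passage from a Slater condition to multipliers is a standard separation argument. To our knowledge, the automatic validity of the Slater condition, the count of critical horizons, and the rank argument of Lemma 4.3 are new.

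Section 2 describes the reduction and defines multipliers. Section 3 contains the results and the examples that delimit them. The proofs are in Section 4.

## 2. PRELIMINARIES

Vector inequalities are componentwise. A *trajectory* is a pair $z=(x,u)$ with $u$ essentially bounded and $\dot x=Ax+Bu$. Its *slack* is
$$\sigma(z)=-(Dx+Eu).$$
It is *feasible* if $\sigma(z)\ge0$ a.e. It is an *admissible process* if, in addition, it is defined on $[0,T]$ and has its endpoints in $C$. A *weak minimizer* minimizes $J$ among the admissible processes in some $L^\infty$ neighborhood of itself. We write $N_C$ for the normal cone and $\operatorname{co}\partial l$ for the Clarke subdifferential (Clarke, 1983).

**Reduction.** Fix $\mathcal N\subset\{1,\dots,m\}$. Let $W$ be the largest subspace of $\mathbb R^n$ such that every $x\in W$ admits a $u$ with $Ax+Bu\in W$ and $(Dx+Eu)_j=0$ for $j\in\mathcal N$. This is the weakly unobservable subspace (Trentelman *et al.*, 2001, Chapter 7). These pairs $(x,u)$ form a subspace
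$$Z=\{(x,Fx+Rw):x\in W,\ w\in\mathbb R^{k'}\},$$
with $F$ linear and $R$ injective.

A trajectory has $\sigma_j=0$ a.e. for all $j\in\mathcal N$ if and only if it lies in $Z$ a.e. Indeed, for such a trajectory the span of the values of $x$ has the property defining $W$.

*Reducing by $\mathcal N$* means restricting $x$ to $W$, substituting $u=Fx+Rw$, and deleting the rows in $\mathcal N$. The result is again a system with constant matrices.

The *implicit equalities* of (L) are the rows whose slack vanishes a.e. along every admissible process. The *reduced problem* is obtained by reducing by these rows. It has the form (L), with the same admissible processes and weak minimizers. If there are no implicit equalities, it is (L) itself.

**Multipliers.** Let $\gamma_1,\dots,\gamma_N$ be nonzero generators of the cone $\{\gamma\ge0:E^T\gamma=0\}$, and put $\hat d_i=D^T\gamma_i$. Every feasible trajectory satisfies the hidden state constraints
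$$-\hat d_i\cdot x(t)=\gamma_i\cdot\sigma(z)(t)\ge0.$$
The equality holds a.e., and the left side is nonnegative everywhere by continuity. A bar denotes evaluation along $\bar z=(\bar x,\bar u)$.

**Definition 2.1.** Let $I$ be $[0,T]$, $(0,T]$ or $(0,T)$. A *normal multiplier on $I$* for $\bar z$ consists of a function $p$ of locally bounded variation on $I$, a function $r\in L^1_{\rm loc}(I;\mathbb R^m)$, and nonnegative Radon measures $\mu_1,\dots,\mu_N$ on $I$, such that

i. $-dp=(A^Tp+D^Tr-\bar g_x)\,dt-\sum_i\hat d_i\,d\mu_i$,

ii. $0=B^Tp+E^Tr-\bar g_u$ a.e.,

iii. $r\le0$ and $r\cdot\sigma(\bar z)=0$ a.e., and $\operatorname{supp}\mu_i\subset\{t:\hat d_i\cdot\bar x(t)=0\}$,

iv. for some $(c_0,c_1)\in\operatorname{co}\partial l(\bar x(0),\bar x(T))+N_C(\bar x(0),\bar x(T))$, we have $p(0-)=c_0$ if $0\in I$, and $-p(T+)=c_1$ if $T\in I$.

Here $p(0-)$ and $p(T+)$ are the values before an atom at $0$ and after an atom at $T$. The multiplier is *finite* if $r$ is integrable and the $\mu_i$ are finite. This is automatic when $I=[0,T]$.

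We shall use the following integration by parts. Let $dp=(a-A^Tp)\,dt+D^Td\nu$ on $I$, and let $(\xi,v)$ be a trajectory vanishing near the ends not in $I$. Then
$$p(T+)\cdot\xi(T)-p(0-)\cdot\xi(0)=\int_I(a\cdot\xi+B^Tp\cdot v)\,dt+\int_I D\xi\cdot d\nu,\tag{1}$$
where terms at ends not in $I$ are omitted.

We also need two facts from linear programming. Their proofs are algebraic and apply over any ordered field.

**Theorem 2.2.** (Tucker, 1956; Schrijver, 1986, Chapters 7–8) Let $G$ be a matrix over an ordered field.

(a) There are vectors $v$ and $y\ge0$ with $Gv\ge0$, $G^Ty=0$ and $Gv+y>0$.

(b) If $Gv\ge b$ is solvable, it has a solution obtained by solving a nonsingular square subsystem as equations and setting the other coordinates to zero.

## 3. MAIN RESULTS

Let $\mathcal N_T$ be the set of rows whose slack vanishes a.e. along every feasible trajectory on $[0,T]$. No endpoint condition is imposed here. Call $T$ a *critical horizon* if $\mathcal N_{T'}\ne\mathcal N_T$ for every $T'>T$.

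**Theorem 3.1.** There are at most $\min\{m,n/2\}$ critical horizons. A horizon $T$ is not critical if and only if some feasible trajectory with continuous control satisfies $\sigma_j(t)>0$ for all $t\in[0,T]$ and all $j\notin\mathcal N_T$.

The bound is attained. The system $\ddot y_i=-i^2y_i$, $y_i\ge0$, $i=1,\dots,m$, has $n=2m$ and the critical horizons $\pi/i$.

The multiplier rule refers to two hypotheses.

**H1.** The function $l$ is locally Lipschitz. The function $g$ is measurable in $t$ and differentiable in $(x,u)$. On each bounded set of $(x,u)$, both $g$ and its gradient are bounded by an integrable function of $t$.

**H2.** There are an admissible process $z^0$ and an index set $\mathcal A$ such that $\sigma_j(z^0)=0$ a.e. for $j\in\mathcal A$, while for $j\notin\mathcal A$ the slack $\sigma_j(z^0)$ is essentially bounded away from zero on each compact subset of $I$.

We say that H2 holds *uniformly* if the latter bound holds on all of $[0,T]$. The process $z^0$ need not be optimal, and H2 puts no condition on the gradients of the active constraints.

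H2 holds uniformly if all constraints are active along the minimizer. It also holds uniformly if the fixed ends are at an admissible equilibrium $x_0$, meaning that $Ax_0+Bu_0=0$ and $Dx_0+Eu_0\le0$ for some $u_0$. This equilibrium may lie on the boundary of several state constraints of different orders.

Let $\mathcal G_T$ be the convex cone of endpoint pairs of feasible trajectories on $[0,T]$.

**Theorem 3.2.** Let $\bar z$ be a weak minimizer of (L), and assume H1 and one of the following.

(a) $C=\{x_0\}\times\mathbb R^n$, $I=(0,T]$, and H2 holds.

(b) $C=\{x_0\}\times\{x_1\}$, $I=(0,T)$, H2 holds, and $T$ lies outside a set of at most $m$ numbers determined by $A,B,D,E$ and $\mathcal A$.

(c) $C$ is a convex polyhedron meeting the relative interior of $\mathcal G_T$ (for instance $C=\mathbb R^{2n}$), $I=[0,T]$, and $T$ is not critical.

Then $\bar z$ has a normal multiplier on $I$ in the reduced problem. If H2 holds uniformly in case (a) or (b), the multiplier satisfies
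$$\int_I\omega(t)\Big(|r|\,dt+\sum_id\mu_i\Big)<\infty,\tag{2}$$
with $\omega=t^n$ in case (a) and $\omega=t^n(T-t)^n$ in case (b).

In case (a) the proof also identifies the implicit equalities. Put
$$G(s)=-E-D(sI_n-A)^{-1}B.$$
They are the $j\in\mathcal A$ such that, for large real $s$, no vector $v$ satisfies $(G(s)v)_{\mathcal A}\ge0$ and $(G(s)v)_j>0$.

For all-active processes more can be said.

**Corollary 3.3.** Assume H1, let $C=\{x_0\}\times\mathbb R^n$, and let $\bar z$ be an admissible process along which all constraints are active.

(a) If $l$ and $g(t,\cdot,\cdot)$ are convex, then $\bar z$ is a minimizer if and only if it has a normal multiplier on $(0,T]$ in the reduced problem.

(b) Let $J=c\cdot x(T)$. There is $T^*\in[0,\infty]$, depending only on $A,B,D,E,c$, such that $\bar z$ is a minimizer if and only if $T\le T^*$. For $T<T^*$ the multiplier can be taken finite.

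So for a given linear terminal cost, finite measures suffice at every horizon but one. The first example shows that this exception occurs. None of the five examples has implicit equalities.

**Example 3.4 (infinite mass with constant data).** Take $T=1$, zero initial state and free final state. With $i$ running modulo 3, consider
$$\ddot y_i=u_i,\qquad \dot w_i=y_i-\tfrac34y_{i+1}+\tfrac18y_{i+2}+v_i,\qquad\ddot\zeta=v_*.$$
All seven controls are nonnegative, and $w_{i+1}-w_i\le\zeta$. Minimize the value at $t=1$ of
$$\tfrac18\dot y_0+\tfrac1{16}\dot y_1-\tfrac12y_0+\tfrac18y_1+w_0+\dot\zeta .$$
The zero process is optimal, but it has no finite normal multiplier. This is verified in Section 4.6. Degenerate examples with time-dependent data go back to Dubovitskii (see Arutyunov and Aseev, 1997). The mechanism here is a geometric accumulation of junctions, as in Robbins (1980).

**Example 3.5 (the exponent $n$ in (2) is sharp).** Let $y^{(n)}=u$, $y\ge0$, with zero initial state, free final state, $T=1$ and $g=t^{-\alpha}u$, where $0<\alpha<1$. Choose $l$ linear so that it cancels the boundary terms in $n$ integrations by parts. Then
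$$J=\kappa\int_0^1t^{-n-\alpha}y\,dt,\qquad\kappa=\alpha(\alpha+1)\cdots(\alpha+n-1),$$
so zero is optimal. Conditions i and ii force $-r\,dt+d\mu=\kappa t^{-n-\alpha}dt$ on $(0,1)$. Letting $\alpha$ approach 1 rules out every exponent below $n$.

**Example 3.6 (failure at a critical horizon).** Minimize $\dot w(0)$ subject to $\ddot y=-y$, $\ddot w=u$ and $0\le w\le y$, with both ends free and $T=\pi$. Since $y(\pi)=-y(0)$, feasibility gives $y(0)=w(0)=0$, and hence $\dot w(0)\ge0$. So zero is optimal. The component of $p$ dual to $\dot w$ is continuous by i, vanishes a.e. by ii, and equals 1 at $t=0$ by iv. This is impossible.

**Example 3.7 (H2 cannot be dropped).** Let $\ddot y=u\le1$, $y\ge0$, $y(0)=1/2$, $\dot y(0)=-1$, with $T>1$ and free final state. Every admissible process has $u=1$ on $[0,1]$, and so minimizes $\int_0^1u\,dt$. Take $\bar u=1/2$ on $(1,T]$. Then $\mu=\kappa\delta_1$, and ii gives $r=1-\kappa(1-t)$ on $(0,1)$ for the control constraint. This contradicts $r\le0$.

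**Example 3.8 (constant coefficients are needed).** Minimize $x_2(T)$ subject to
$$\dot x_1=(1-t)^3u,\quad\dot x_2=(t-1)u,\quad u\ge0,\quad x_1\le0,\quad x(0)=0,$$
with $T>1$. Feasibility forces $u=0$ on $[0,1]$, so the all-active process zero is optimal. Condition ii gives $r=(1-t)+(1-t)^3p_1$ for the control constraint. As $p_1$ is bounded near $t=1$, we get $r>0$ just before $t=1$.

We do not know whether the rule can actually fail at the horizons excluded in case (b).

## 4. PROOF OF MAIN RESULTS

### 4.1 Trajectories leaving the origin

Order the field $\mathbb R(s)$ by the sign of its elements for large real $s$. Write $\mathcal L$ for the Laplace transform.

**Lemma 4.1.** Let $\phi\in\mathbb R(s)$ satisfy $\phi(s)\sim\alpha s^{-\rho}$ as $s\to\infty$, with $\alpha>0$ and $\rho\ge0$. For every sufficiently large $\lambda$ there is $c>0$ such that $\mathcal L^{-1}[\phi/(s-\lambda)]\ge ct^\rho$ on $[0,T]$.

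*Proof.* Write $\phi=\phi(\infty)+\mathcal Lh$ with $h$ analytic. The function to be bounded is
$$e^{\lambda t}\Big(\phi(\infty)+\int_0^te^{-\lambda\tau}h(\tau)\,d\tau\Big).$$
If $\rho=0$, the bracket tends uniformly to $\alpha$ as $\lambda\to\infty$.

If $\rho\ge1$, then $\phi(\infty)=0$, and $h(\tau)\ge c'\tau^{\rho-1}$ on some interval $[0,2\tau_0]$, with $c'>0$. This settles $t\le2\tau_0$. For larger $t$ the bracket is at least
$$e^{-\lambda\tau_0}\int_0^{\tau_0}h\,d\tau-Te^{-2\lambda\tau_0}\max_{[0,T]}|h|,$$
which is positive for large $\lambda$. □

**Proposition 4.2.** There is an index set $\mathcal N^0$, independent of $T$, with the following properties.

(a) Every feasible trajectory on $[0,T]$ with $x(0)=0$ has $\sigma_j=0$ a.e. for $j\in\mathcal N^0$.

(b) Some such trajectory has a continuous control and satisfies $\sigma_j\ge ct^n$ on $[0,T]$ for all $j\notin\mathcal N^0$, with $c>0$.

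*Proof.* For trajectories with $x(0)=0$, the transfer matrix from $u$ to $\sigma$ is the proper rational matrix $G(s)$. Take $v,y$ from Theorem 2.2(a), and let $\mathcal N^0$ be the support of $y$. Since $y\cdot Gv=0$, the support of $Gv$ is the complement of $\mathcal N^0$.

(a) After multiplying $y$ by a power of $1/s$, we may assume it is proper. For large $\lambda$, Lemma 4.1 shows that $\theta=\mathcal L^{-1}[y/(s-\lambda)]$ has $\theta_j>0$ on $(0,T]$ for $j\in\mathcal N^0$. Its other components vanish. The identity $y^TG=0$ gives
$$\int_0^T\theta(T-t)\cdot\sigma(t)\,dt=0,$$
and (a) follows.

(b) Let $b$ be the indicator vector of the complement of $\mathcal N^0$. A multiple of $v$ solves $Gv\ge b$. Replace it by the solution given by Theorem 2.2(b).

By the Schur complement formula, each nonzero minor of $G$ is a nonzero polynomial divided by $\det(sI_n-A)$. Its reciprocal is therefore $O(s^n)$. As $G$ is proper, Cramer's rule gives $v=O(s^n)$.

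Hence $\tilde v=s^{-n}v$ is proper, and $(G\tilde v)_j\ge s^{-n}$ for $j\notin\mathcal N^0$. The other components of $G\tilde v$ vanish, because $G\tilde v\ge0$ and $y\cdot G\tilde v=0$. For large $\lambda$, Lemma 4.1 shows that the control $u=\mathcal L^{-1}[\tilde v/(s-\lambda)]$ has the required properties. □

Evaluating $v$ and $y$ at large real $s$ gives the description of the implicit equalities that follows Theorem 3.2.

### 4.2 A rigidity lemma

**Lemma 4.3.** Let $\Omega=(\alpha,\beta)$ be a bounded interval. Let $\varphi:\Omega\to\mathbb R^n$ and $\psi:\mathbb R\to\mathbb R^n$ be $C^1$, with $\psi$ supported in a compact subset of $\Omega$. If
$$K(t,\tau):=\dot\varphi(t)\cdot\psi(\tau)+\varphi(t)\cdot\dot\psi(\tau)\ge0\quad\text{on }\Omega\times\mathbb R,$$
then $K\equiv0$.

*Proof.* Choose $\varepsilon>0$ with $\operatorname{supp}\psi\subset(\alpha+\varepsilon,\beta-\varepsilon)$. For $t\in\Omega$ and $h>-\varepsilon$,
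$$\varphi(t)\cdot\psi(t+h)=-\int_t^\beta K(t',t'+h)\,dt'.\tag{3}$$
If $|h|<\varepsilon$, the left side vanishes for $t$ near $\alpha$. So $K(t',t'+h)=0$ for all $t'\in\Omega$ and $|h|<\varepsilon$. Define
$$\eta(t)=\inf\{h\ge0:K(t',t'+h)>0\text{ for some }t'\in(t,\beta)\}.$$
This function is nondecreasing, with values in $[\varepsilon,\infty]$. By (3) and the continuity of $K$,
$$\inf\{\tau\ge t:\varphi(t)\cdot\psi(\tau)\ne0\}=t+\eta(t).$$

Suppose that $\eta(t_*)<\infty$ for some $t_*\in\Omega$. Choose $t_1<\dots<t_{n+1}=t_*$ in $\Omega$ with $t_*-t_1<\varepsilon$, and consider the functions
$$\tau\mapsto\varphi(t_i)\cdot\psi(\tau),\qquad\tau\ge t_*.$$
Their supports begin at the points $t_i+\eta(t_i)>t_*$, which are finite and strictly increasing in $i$. These $n+1$ functions are therefore linearly independent. But they all lie in the span of the $n$ components of $\psi$, a contradiction.

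Thus $\eta\equiv\infty$, that is, $K(t,\tau)=0$ for $\tau\ge t$. Applying this to $-\varphi(-t)$ and $\psi(-\tau)$ covers $\tau\le t$. □

A *cotrajectory* is a pair $(p,\nu)$, with $\nu\ge0$ a vector Radon measure, such that
$$dp=-A^Tp\,dt+D^Td\nu,\qquad B^Tp\,dt=E^Td\nu .$$

**Lemma 4.4.** Consider a feasible trajectory and a cotrajectory. Suppose one of them is defined on $\mathbb R$ and vanishes outside a compact interval, and the other is defined on a bounded open interval containing that compact interval. Then, for each $j$, either $\sigma_j=0$ a.e. or $\nu_j=0$.

*Proof.* Suppose both are nonzero for some $j$. Convolve both pairs with a nonnegative mollifier of small support, and shrink the open interval accordingly. The coefficients are constant, so all hypotheses persist and both components remain nonzero. For the resulting smooth pairs,
$$\dot x(t)\cdot p(\tau)+x(t)\cdot\dot p(\tau)=-\sigma(t)\cdot\nu(\tau)\le0.$$
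Apply Lemma 4.3, taking for $\psi$ the compactly supported one of $x,p$, and for $\varphi$ minus the other. It gives $\sigma(t)\cdot\nu(\tau)=0$ for all $t$ and $\tau$, a contradiction. □

### 4.3 Proof of Theorem 3.1

Restriction to subintervals shows that $\mathcal N_T\subset\mathcal N_{T'}$ for $T<T'$. Hence there are at most $m$ critical horizons.

Suppose a trajectory as in the theorem exists. It can be prolonged with a continuous control in the system reduced by $\mathcal N_T$, and its remaining slacks stay positive a little longer. So $T$ is not critical.

Conversely, let $\mathcal N_{T+2\varepsilon}=\mathcal N_T$ for some $\varepsilon>0$, and reduce by $\mathcal N_T$. Suppose no trajectory with continuous control has positive slack throughout $[0,T]$. Then the slacks of such trajectories form a subspace of continuous functions that misses the open positive cone. By separation, some nonzero measure $\nu\ge0$ on $[0,T]$ annihilates this subspace.

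Solve $dp=-A^Tp\,dt+D^Td\nu$ with $p(T+)=0$. By (1),
$$-p(0-)\cdot x(0)=\int_{[0,T]} u\cdot(B^Tp\,dt-E^Td\nu)$$
for all $x(0)$ and all continuous $u$. Thus $p(0-)=0$, and $(p,\nu)$, extended by zero, is a cotrajectory on $\mathbb R$.

For each remaining row $j$, some feasible trajectory on $(-\varepsilon,T+\varepsilon)$ has $\sigma_j\not\equiv0$. Lemma 4.4 gives $\nu_j=0$. So $\nu=0$, a contradiction.

It remains to prove the bound $n/2$. Let $T<T'$ be noncritical with $\mathcal N_T\ne\mathcal N_{T'}$. Denote by $W,Z$ and $W',F'$ the objects of Section 2 for these two sets, so that $W'\subset W$. It suffices to show that $\dim W\ge\dim W'+2$, since such a drop then occurs across each critical horizon.

Suppose not. By the first part, the points of $Z$ with positive slack in all rows outside $\mathcal N_T$ form a nonempty open subset of $Z$. As $Z$ projects onto $W$, this subset contains a point $(x_*,u_*)$ with $W=W'+\mathbb Rx_*$. Write
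$$Ax_*+Bu_*=\lambda x_*+w_*,\qquad w_*\in W'.$$
Let $\xi(t)\in W'$ solve $\dot\xi=(A+BF')\xi+e^{\lambda t}w_*$ with $\xi(0)=0$. Then
$$\big(e^{\lambda t}x_*+\xi,\ e^{\lambda t}u_*+F'\xi\big)$$
is a trajectory. In the rows of $\mathcal N_{T'}$ its slack is $e^{\lambda t}\sigma_j(x_*,u_*)$. This is zero for $j\in\mathcal N_T$ and positive for $j\in\mathcal N_{T'}\setminus\mathcal N_T$.

Adding a large multiple of the trajectory given by the first part for $T'$ makes it feasible on $[0,T']$, without changing these rows. This contradicts the definition of $\mathcal N_{T'}$. □

### 4.4 Loops

A *loop* of length $T$ is a feasible trajectory with $x(0)=x(T)=0$. Let $\mathcal M_T$ be the set of rows whose slack vanishes a.e. along all such loops. Loops can be extended by zero, so $\mathcal M_T$ decreases as $T$ grows. Consequently, for all but at most $m$ values of $T$,
$$\mathcal M_{T'}=\mathcal M_T\quad\text{for some }T'<T.\tag{4}$$

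**Proposition 4.5.** If (4) holds, some loop of length $T$ satisfies $\sigma_j\ge ct^n(T-t)^n$ for all $j\notin\mathcal M_T$, with $c>0$.

*Proof.* Reduce by $\mathcal M_T$. Each remaining row has nonzero slack along some loop of length $T'$. So the set $\mathcal N^0$ of Proposition 4.2 is empty, both for the reduced system and for its time reversal. We obtain trajectories $z^+$ and $z^-$ on $[0,T]$, with continuous controls, such that
$$x^+(0)=0,\quad\sigma_j(z^+)\ge ct^n,\qquad x^-(T)=0,\quad\sigma_j(z^-)\ge c(T-t)^n$$
for all remaining $j$.

Fix $0<t_1<t_2<T$ with $t_2-t_1>T'$. Let $X$ be the space of trajectories with continuous control that equal a multiple of $z^+$ on $[0,t_1]$ and a multiple of $z^-$ on $[t_2,T]$. If an element of $X$ has positive slack on $[t_1,t_2]$, both multiples are positive, and it is the required loop.

Otherwise, some nonzero measure $\nu\ge0$ on $[t_1,t_2]$ annihilates the slacks of all elements of $X$. Let $p$ solve $dp=-A^Tp\,dt+D^Td\nu$ on $(t_1,t_2)$. By (1), the functional
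$$u\mapsto\int u\cdot(B^Tp\,dt-E^Td\nu),\qquad u\in C_c((t_1,t_2)),$$
vanishes whenever $\int e^{-At}Bu\,dt=0$. It therefore equals $\eta\cdot\int e^{-At}Bu\,dt$ for some vector $\eta$. Replacing $p$ by $p-e^{-A^Tt}\eta$ makes $(p,\nu)$ a cotrajectory on $(t_1,t_2)$.

Translate the loops of length $T'$ into $(t_1,t_2)$. Lemma 4.4 then gives $\nu=0$ on $(t_1,t_2)$.

The state $x^+(t_1)$ lies in the controllable subspace. Hence some element of $X$ equals $z^+$ on $[0,t_1]$ and zero on $[t_2,T]$. Testing $\nu$ against its slack gives $\nu(\{t_1\})=0$. Symmetrically, $\nu(\{t_2\})=0$. So $\nu=0$, a contradiction. □

### 4.5 Proof of Theorem 3.2

*Step 1: the Slater condition.* We claim that in all three cases:

**(S)** For each compact subset of $I$, some admissible process has its slack essentially bounded away from zero on that subset, in every row that is not an implicit equality.

In case (c), take $e\in C$ in the relative interior of $\mathcal G_T$. Let $\hat z$ be the trajectory of Theorem 3.1, with endpoint pair $\hat e$. For small $\varepsilon>0$, the pair $e-\varepsilon\hat e$ is the endpoint pair of a feasible trajectory $z'$. Then $z'+\varepsilon\hat z$ is admissible and gives (S).

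In cases (a) and (b), apply Propositions 4.2 and 4.5 to the system that retains only the rows in $\mathcal A$. The horizons excluded in (b) are those where (4) fails for this system. Let $\mathcal N$ be $\mathcal N^0$ or $\mathcal M_T$, respectively.

If $z$ is admissible, then $z-z^0$ has zero state at the fixed ends and is feasible for the rows in $\mathcal A$. So the rows in $\mathcal N$ are implicit equalities.

Now apply the appropriate proposition on $[\tau,T]$ or $[\tau,T-\tau]$, with $\tau>0$ small. In case (b), condition (4) persists for the length $T-2\tau$, with the same set $\mathcal M_T$. Extend the resulting trajectory $\delta$ by zero. By H2, $z^0+\varepsilon\delta$ is admissible for small $\varepsilon>0$. Since $\tau$ is arbitrarily small, these processes give (S), and $\mathcal N$ is exactly the set of implicit equalities.

If H2 holds uniformly, we may also take $\tau=0$. This gives an admissible $\hat z$ with
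$$\sigma_j(\hat z)\ge c\,\omega\quad\text{for all }j\notin\mathcal N,\qquad c>0.\tag{5}$$

From now on we work in the reduced problem and keep the same notation.

*Step 2: linearization.* Put $a=\bar g_x$, $b=\bar g_u$ and $\bar e=(\bar x(0),\bar x(T))$. For $(c_0,c_1)\in\operatorname{co}\partial l(\bar e)$ and a trajectory $\delta=(\xi,v)$, set
$$J'(\delta)=c_0\cdot\xi(0)+c_1\cdot\xi(T)+\int_0^T(a\cdot\xi+b\cdot v)\,dt.$$
The admissible processes form a convex set. By H1 and weak minimality, for each admissible $z$ the maximum of $J'(z-\bar z)$ over $(c_0,c_1)$ is nonnegative. As $\operatorname{co}\partial l(\bar e)$ is compact and convex, the minimax theorem gives a single pair $(c_0,c_1)$ with $J'(z-\bar z)\ge0$ for all admissible $z$. We fix this pair.

*Step 3: separation.* Let $Y$ be the linear space of functions $y$ such that, componentwise, $|y|\le\kappa\,\sigma(z)$ for some $\kappa\ge0$ and some admissible $z$. By (S), it contains all bounded functions with compact support in $I$.

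Let $\mathcal V$ be the cone of trajectories with endpoint pair in $\mathbb R_+(C-\bar e)$. For $y\in Y$ define
$$\Phi(y)=\inf\{J'(\delta):\delta\in\mathcal V,\ \sigma(\delta)+\alpha\,\sigma(\bar z)\ge y\text{ for some }\alpha\ge0\}.$$
The choice $\delta=\kappa(z-\bar z)$, $\alpha=\kappa$ shows that $\Phi(y)<\infty$. If $\delta$ competes for $y=0$, then $\bar z+\varepsilon\delta$ is admissible for small $\varepsilon>0$, so $\Phi(0)=0$. Adding competitors for $y$ and $-y$ shows that $\Phi(y)>-\infty$. Thus $\Phi$ is finite and sublinear.

The Hahn–Banach theorem gives a linear functional $\Lambda\le\Phi$ on $Y$. Taking $\delta=0$ shows that $\Lambda$ is positive and that $\Lambda(\sigma(\bar z))=0$. Moreover,
$$\Psi(\delta):=J'(\delta)-\Lambda(\sigma(\delta))\ge0\qquad\text{if }\delta\in\mathcal V,\ \sigma(\delta)\in Y.\tag{6}$$
On continuous functions with compact support in $I$, the functional $\Lambda$ is given by a vector Radon measure $\nu\ge0$.

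*Step 4: the costate.* Let $p$ solve $dp=(a-A^Tp)\,dt+D^Td\nu$ on $I$. For $\delta$ vanishing near the ends not in $I$, identity (1) gives
$$\Psi(\delta)=\Lambda(Ev)-\int_I(B^Tp-b)\cdot v\,dt+(c_0-p(0-))\cdot\xi(0)+(c_1+p(T+))\cdot\xi(T).$$
We choose $p$ so that iv holds and
$$\Lambda(Ev)=\int_I(B^Tp-b)\cdot v\,dt\tag{7}$$
for all bounded $v$ with compact support in $I$.

- In case (a), take $p(T+)=-c_1$ and apply (6) to $\pm\delta$.
- In case (b), (6) shows that the two sides of (7) agree whenever $\int e^{-At}Bv\,dt=0$. Their difference is thus $\eta\cdot\int e^{-At}Bv\,dt$ for some $\eta$. Add $e^{-A^Tt}\eta$ to $p$.
- In case (c), $\Psi$ is defined on all trajectories. By (6) it depends only on the endpoint pair, and it is nonnegative when that pair lies in the polyhedral cone $\mathbb R_+(C-\bar e)$. Farkas' lemma gives $(\eta_0,\eta_1)\in N_C(\bar e)$ with $\Psi(\delta)=-\eta_0\cdot\xi(0)-\eta_1\cdot\xi(T)$. Take $p(T+)=-c_1-\eta_1$. Since $v$ and $\xi(0)$ are arbitrary, we obtain (7) and $p(0-)=c_0+\eta_0$.

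*Step 5: the measures.* Write the Lebesgue decomposition of $\nu$ as $-r\,dt+\nu^s$, so that $r\le0$. For continuous $v$, (7) says that $E^Td\nu=(B^Tp-b)\,dt$. This gives ii, together with $E^T\nu^s=0$.

The density of $\nu^s$ with respect to its variation therefore lies in the cone generated by the $\gamma_i$. A measurable choice of coefficients gives $\nu^s=\sum_i\gamma_i\mu_i$ with $\mu_i\ge0$. This proves i.

Let $z=(x,u)$ be admissible, and let $\chi:I\to[0,1]$ be continuous with compact support. The function $\chi Dx$ is continuous, and (7) applies to $v=\chi u$. Hence
$$\int_I\chi\,(-r)\cdot\sigma(z)\,dt+\sum_i\int_I\chi\,(-\hat d_i\cdot x)\,d\mu_i=\Lambda(\chi\sigma(z))\le\Lambda(\sigma(z)).$$
All the integrands are nonnegative. For $z=\bar z$ the right side is zero, which proves iii. For the process $\hat z$ of (5), we have $-\hat d_i\cdot\hat x\ge c'\omega$ everywhere, for some $c'>0$. Letting $\chi$ increase to 1 proves (2). □

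### 4.6 Proof of Corollary 3.3 and of Example 3.4

Since $\sigma(\bar z)=0$, H2 holds with $z^0=\bar z$. The admissible processes are exactly the sums $\bar z+\delta$, with $\delta$ a feasible trajectory starting at the origin.

(a) Necessity is Theorem 3.2(a). For sufficiency, work in the reduced problem and define $J'$ with the subgradient given by iv. Let $\delta_\varepsilon=(\xi_\varepsilon,v_\varepsilon)$ be $\delta$ delayed by $\varepsilon$, and zero on $[0,\varepsilon]$. It is feasible. By (1), i, ii and iv,
$$J'(\delta_\varepsilon)=\int_I(-r)\cdot\sigma(\delta_\varepsilon)\,dt+\sum_i\int_I(-\hat d_i\cdot\xi_\varepsilon)\,d\mu_i\ge0.$$
Translation is continuous in $L^1$, so $J'(\delta)\ge0$. Convexity gives $J(\bar z+\delta)\ge J(\bar z)$.

(b) The process $\bar z$ is optimal if and only if $c\cdot\xi(T)\ge0$ for all feasible trajectories starting at the origin. By delaying trajectories, this property passes to shorter horizons. By continuity of $\xi$, it passes to increasing limits of horizons. This defines $T^*$.

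If $T<T^*$, choose a finite $T'\in(T,T^*]$ and apply Theorem 3.2(a) to the zero process on $[0,T']$. The reduced system is unchanged, because $\mathcal N^0$ does not depend on the horizon. Restrict the multiplier to $(T'-T,T']$ and translate it. The result is finite. It is a multiplier for $\bar z$, since all constraints are active and iii reduces to the sign conditions. □

*Verification of Example 3.4.* When all controls equal 1, every slack is positive for $t>0$. So there are no implicit equalities.

Reverse time by $\tau=1-t$. Let $h_i$, $e_i$ and $\beta$ be the components of $-p$ dual to $\dot y_i$, $w_i$ and $\dot\zeta$. Let $\nu_i\ge0$ be the total multiplier $-r_i\,d\tau+d\mu_i$ of the $i$th state constraint. On $[0,1)$, conditions i–iv become
$$h_i''=e_i-\tfrac34e_{i-1}+\tfrac18e_{i-2},\qquad de_i=d\nu_{i-1}-d\nu_i,\qquad d\beta'=-\sum_id\nu_i,\qquad h,e,\beta\ge0,$$
with initial data
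$$h=(\tfrac18,\tfrac1{16},0),\quad h'=(-\tfrac12,\tfrac18,0),\quad e=(1,0,0),\quad\beta=1,\quad\beta'=0.$$
In particular, $e$ stays in the unit simplex.

Put $\tau_j=1-2^{-j}$ and $\ell_j=\tau_{j+1}-\tau_j$. We claim that, at $\tau_j$ and with indices modulo 3,
$$(h_j,h_j')=(\tfrac12\ell_j^2,-\ell_j),\quad(h_{j+1},h'_{j+1})=(\tfrac14\ell_j^2,\tfrac14\ell_j),\quad(h_{j+2},h'_{j+2})=(0,0).$$
This holds for $j=0$. If it holds for $j$, then
$$0\le h_j(\tau_{j+1})=-\int_{\tau_j}^{\tau_{j+1}}(\tau_{j+1}-\tau)(1-h_j'')\,d\tau.$$
On the simplex we have $h_j''\le1$, with equality only when $e_j=1$. So $e_j=1$ a.e. on $(\tau_j,\tau_{j+1})$. The three second derivatives there are $1$, $-3/4$ and $1/8$. Integrating them gives the claim for $j+1$, and shows that $h\ge0$ on this interval.

Thus $e$ jumps from one vertex of the simplex to the next at every $\tau_j$ with $j\ge1$. Each jump requires an atom of mass at least 1, so no multiplier is finite.

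Conversely, place a unit atom of $\nu_{j-1}$ at each such $\tau_j$. Then
$$\beta(\tau)=1-\sum_{j\ge1}(\tau-\tau_j)_+\ge1-\sum_{j\ge1}2^{-j}=0,$$
and all the conditions hold. By Corollary 3.3(a), the zero process is optimal. □

## 5. REFERENCES

Arutyunov, A. V. and S. M. Aseev (1997). Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints. *SIAM J. Control Optim.* **35**, 930–952.

Becerril, J. A. and K. L. Cortez (2026). Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834.

Becerril, J. A. and M. d. R. de Pinho (2021). Optimal control with nonregular mixed constraints: an optimization approach. *SIAM J. Control Optim.* **59**.

Becerril, J. A. and C. Hermosilla (2022). Optimality conditions for linear-convex optimal control problems with mixed constraints. *J. Optim. Theory Appl.* **194**.

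Borwein, J. M. and H. Wolkowicz (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83**, 495–530.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

de Pinho, M. d. R., M. M. A. Ferreira and F. A. C. C. Fontes. Optimal control problems with nonregular mixed constraints.

Dmitruk, A. V. and N. P. Osmolovskii (2022). Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707.

Fontes, F. A. C. C. and H. Frankowska (2015). Normality and nondegeneracy for optimal control problems with state constraints. *J. Optim. Theory Appl.* **166**, 115–136.

Grinold, R. C. (1970). Symmetric duality for continuous linear programs. *SIAM J. Appl. Math.* **18**, 84–97.

Heemels, W. P. M. H., J. M. Schumacher and S. Weiland (1999). The rational complementarity problem. *Linear Algebra Appl.* **294**, 93–135.

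Jeroslow, R. G. (1973). Asymptotic linear programming. *Operations Research* **21**, 1128–1141.

Rampazzo, F. and R. B. Vinter (1999). A theorem on existence of neighbouring trajectories satisfying a state constraint, with applications to optimal control. *IMA J. Math. Control Inform.* **16**, 335–351.

Robbins, H. (1980). Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* **31**, 85–99.

Rockafellar, R. T. (1972). State constraints in convex control problems of Bolza. *SIAM J. Control* **10**, 691–715.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley, Chichester.

Shindin, E. and G. Weiss (2014). Symmetric strong duality for a class of continuous linear programs with constant coefficients. arXiv:1403.0112.

Trentelman, H. L., A. A. Stoorvogel and M. Hautus (2001). *Control Theory for Linear Systems*. Springer, London.

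Tucker, A. W. (1956). Dual systems of homogeneous linear relations. In: *Linear Inequalities and Related Systems*. Princeton University Press, pp. 3–18.
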